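# Minimax thresholds for pathway and gene identification in Gaussian hierarchies of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrative genomic studies, effects are sparse at several nested levels: pathways, genes and studies. We determine how strong the effects must be for detection and selection when their estimates are independent Gaussian variables with known variance. For a regular hierarchy with given sparsity numbers, the minimax separation rate solves a scalar recursion with one step per level. As the significance level tends to zero, our upper and lower bounds differ by a factor $2+o(1)$ for the squared minimal effect and $4+o(1)$ for the total squared effect. This holds uniformly in the depth and all other parameters, and the tests run in polynomial time. The recursion gives the pathway selection threshold up to absolute constants. It does the same for gene selection, provided that the guaranteed number of important genes is at most half the pathway size.

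The method yields a general theorem. For every compact set of nonzero alternatives to a zero Gaussian mean, the second-moment lower bound with the best prior underestimates the critical signal-to-noise ratio by a factor of at most $2+o(1)$. The constant 2 is optimal. In particular, this locates the detection threshold for arbitrarily overlapping pathways.

*Keywords:* Gene and pathway; Hierarchical sparsity; Minimax testing; Second-moment method; Variable selection

## 1. Introduction

Genomic effects are often too weak to be found one at a time. Evidence is therefore pooled over studies, over the genes of a pathway, and over further layers of annotation. Li, Yu and Wang [17] proposed a hierarchical decomposition that selects pathways and genes jointly from several studies. Their central message is that pathways can be selected under milder conditions than genes. They supported it by comparing sufficient conditions for one penalized estimator. This leaves open how much signal each task requires of *any* method. They also left the theory for overlapping pathways open.

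Deciding whether a pathway is important is a testing problem with a hierarchically sparse alternative. For one level of sparsity, the minimax rate is known [4,9], as is the asymptotic detection boundary [10,13]. Sparse collections of groups are treated in [16] for testing and in [7] for selection. Estimation under two levels of sparsity is studied in [8]. Other work on trees concerns paths [2], particular models of activation [21], or control of error rates [6]. We know of no matching bounds for nested sparsity of arbitrary depth. Iterating a one-level argument loses a constant at each level, and hence a factor exponential in the depth.

The obstacle is not specific to trees. The standard lower bound for Gaussian testing places a prior on the alternatives and bounds the second moment of the likelihood ratio [13]. A matching test must then be found for each problem separately. For general families of supports, the upper and lower bounds of Addario-Berry et al. [1] need not match. In several particular models, first- and second-moment bounds differ by a factor 2 in the signal-to-noise ratio [3]. The same factor appears in Kahane's theory of multiplicative chaos for logarithmic kernels [15].

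We prove that, at small significance levels, the second-moment bound with the best prior never loses more than this factor, whatever the compact set of Gaussian alternatives (Theorem 1). The proof turns the prior used in the lower bound into a test. On a regular hierarchy, the second moment is the generating function of a branching process. This gives the minimax rate at every depth (Theorem 2), and it leads to selection thresholds for pathways and genes (Theorems 3 and 4). Pathway selection can be easier than gene selection by an unbounded factor. When important pathways have few important genes, the two thresholds can instead have the same order.

All results assume Gaussian noise with known covariance. The logistic likelihood of [17] is not covered.

Section 2 describes the model and the recursion. Section 3 constructs the tests, and Section 4 states their optimality. Section 5 treats overlapping pathways and irregular hierarchies. Section 6 gives examples, and Section 7 concludes. The proofs are collected in the Appendix.

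## 2. A hierarchical model for pathway selection

We observe a vector of standardized effect estimates
$$
y=\beta+\xi,\qquad \xi\sim N(0,I_d). \tag{1}
$$
The model is exact for Gaussian linear regressions with orthogonal designs and known variances. We write $\mathrm E_\beta$ for expectation under (1), and $\Phi$ for the standard normal distribution function. Unless stated otherwise, $\asymp$ denotes equality up to absolute constants.

In [17], the effect of gene $j$ of pathway $k$ in study $m$ is $\beta_{kjm}=p_kg_{kj}\zeta_{kjm}$. When the factors are sparse, the nonzero effects occupy a thin subtree of the tree of pathways, genes and studies. We allow any number of levels.

A pathway is represented by a rooted tree of depth $D$, whose leaves are coordinates of $y$. Each node at level $\ell-1$ has $G_\ell\ge2$ children, so level $\ell$ has $N_\ell=G_1\cdots G_\ell$ nodes. Fix integers $1\le s_\ell\le G_\ell$. Start from the root, and keep $s_\ell$ children of every kept node at level $\ell-1$. We call the resulting set of leaves a *pattern*. Every pattern has $n=s_1\cdots s_D$ elements. For $D=0$ the tree is a single leaf and $n=1$.

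We test $\beta=0$ on one pathway against either of the classes
$$
\mathcal M(a)=\Big\{\beta:\min_{i\in S}|\beta_i|\ge a\text{ for some pattern }S\Big\},
$$
$$
\mathcal E(\rho)=\Big\{\beta:\sum_{i\in S}\beta_i^2\ge\rho^2\text{ for some pattern }S\Big\}.
$$
Let $a_*(t)$ and $\rho_*(t)$ be the infima of the $a$ and $\rho$ for which some test of level $e^{-t}$ has power at least $1/2$ throughout the class. Our lower bounds use only vectors supported on a pattern. The results therefore also hold if $\beta$ is required to vanish outside $S$.

Let $H_{G,s}$ be the cumulant generating function of the size of the intersection of two independent uniform $s$-subsets of a $G$-set:
$$
H_{G,s}(x)=\log\sum_{j=0}^s\frac{\binom sj\binom{G-s}{s-j}}{\binom Gs}\,e^{jx}.
$$
It is an increasing bijection of $[0,\infty)$. For $t>0$, define $u(t)$ by the recursion
$$
t_0=t,\qquad t_\ell=H_{G_\ell,s_\ell}^{-1}(t_{\ell-1})\quad(1\le\ell\le D),\qquad u(t)=\operatorname{arccosh}(e^{t_D}). \tag{2}
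$$
One may read $t_\ell$ as the evidence that each important node at level $\ell$ must supply.

**Proposition 1.** *Let $H=H_{G_1,s_1}\circ\cdots\circ H_{G_D,s_D}$.*

*(a) For a fixed pattern $S$ and a uniform random pattern $S'$, $\log\mathrm E\,e^{x|S\cap S'|}=H(x)$. Moreover, $H\{\log\cosh u(t)\}=t$.*

*(b) For $c\ge1$, $u(t)\le u(ct)\le c\,u(t)$.*

*(c) Put $\Lambda_{G,s}(t)=t/s+\log(1+Gt/s^2)$. Then*
$$
\tfrac12\Lambda_{G,s}(t)\le H_{G,s}^{-1}(t)\le e\,\Lambda_{G,s}(t),\qquad u(t)\asymp t_D+\sqrt{t_D}.
$$

Expressions of the form $\Lambda_{G,s}$ are familiar from one-level problems [9,18]. Part (c) gives closed formulas at small depth. At large depth we use the exact recursion (2).

## 3. Testing and computation

For a probability measure $\mu$ on $\mathbb R^d$, put
$$
F_\mu(w)=\int e^{\langle\eta,w\rangle/2}\,d\mu(\eta),\qquad
W_\mu=\iint e^{\langle\eta,\eta'\rangle/2}\,d\mu(\eta)\,d\mu(\eta').
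$$
We impose the following condition.

(C1) $W_\mu<\infty$, and $\int e^{\epsilon\|\eta\|^2}d\mu(\eta)<\infty$ for some $\epsilon>0$.

Our test statistic is
$$
T_\mu(y)=\frac1{W_\mu}\iint\exp\Big\{\frac{\langle\eta+\eta',y\rangle}2-\frac{\|\eta-\eta'\|^2}8\Big\}\,d\mu(\eta)\,d\mu(\eta'). \tag{3}
$$
It is a mixture of likelihood ratios at the midpoints $(\eta+\eta')/2$, with each pair weighted by $e^{\langle\eta,\eta'\rangle/2}$. The next lemma is the key step of the paper.

**Lemma 1.** *Under (C1), $\log T_\mu$ is finite and convex, $\mathrm E_0T_\mu=1$, and for every $\beta\in\mathbb R^d$,*
$$
\mathrm E_\beta\log T_\mu\ \ge\ 2\log F_\mu(\beta)-\log W_\mu. \tag{4}
$$

A large second moment may be caused by rare noise configurations, so it does not ordinarily produce a test. To prove (4), we add independent imaginary noise to $y$. The total noise is then circularly symmetric, and such noise cannot lower the expected log-modulus of a holomorphic function. The underlying function space is that of Bargmann [5], and it is known that holomorphy improves Gaussian hypercontractivity [14]. In the terminology of [12], $T_\mu$ is an e-variable and (4) bounds its growth rate.

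The second lemma converts an expected logarithm into power. For $t\ge8$ and $z\ge0$, let
$$
b(t,z)=1+\frac{1+z}{\sqrt{2t}-5/2}.
$$
We shall use the elementary bounds
$$
b(t,0)\le\tfrac53,\qquad 2\,b(t,\sqrt{2t})^2\le38,\qquad \Phi(-\sqrt{2t})\le e^{-t}. \tag{5}
$$

**Lemma 2.** *Let $g:\mathbb R^d\to\mathbb R$ be convex, with $\mathrm E_0e^{g}\le1$ and $\mathrm E_\beta\, g\ge t\ge8$. The test that rejects when $g(y)>t$ has level $e^{-t}$. For every $z\ge0$ and $b\ge b(t,z)$, its type II error at the mean $b\beta$ is at most $\Phi(-z)$.*

The proof uses Ehrhard's inequality [11], which is also the basis of the lower deviation bounds for convex functions in [20].

On a hierarchy, $\mu$ draws a uniform pattern, gives its leaves independent effects with a law $\nu$, and sets the other effects to zero. With $u=u(t)$, we use
$$
\nu=\text{uniform on }\{\pm\sqrt{2u}\}\ \text{ for }\mathcal M,\qquad
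\nu=N(0,v),\ v=2\tanh u,\ \text{ for }\mathcal E. \tag{6}
$$

**The algorithm for testing one pathway:**

*Step 1.* Compute $u=u(t)$ from (2).

*Step 2.* At each leaf $i$, for the first choice in (6), set
$$
A_i=\tfrac12\{\cosh(\sqrt{2u}\,y_i)+e^{-u}\},\qquad B_i=e^{-u/4}\cosh(\sqrt{u/2}\,y_i).
$$
For the second choice, set
$$
A_i=(1+v/2)^{-1/2}e^{vy_i^2/4},\qquad B_i=(1+v/4)^{-1/2}e^{vy_i^2/(8+2v)}.
$$

*Step 3.* Move up the tree. At a node with $G$ children $c$, of which $s$ are to be kept, form
$$
\prod_c\{1+B_c(x+x')+A_c\,xx'\}.
$$
The node's value $A$ is the coefficient of $(xx')^s$ divided by $\binom Gs^2$. Its value $B$ is the coefficient of $x^s(x')^0$ divided by $\binom Gs$.

*Step 4.* Reject if $A_{\rm root}>e^{2t}$.

The proof of Theorem 2 shows that this is the test $\log T_\mu>t$. The products can be truncated at degree $s$ in each variable, so Steps 2–4 take $O(N_D\max_\ell s_\ell^2)$ operations.

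## 4. Theoretical properties

### 4.1. Detection thresholds

We begin with an arbitrary nonempty compact set $\Theta\subset\mathbb R^d\setminus\{0\}$. The null hypothesis is $\beta=0$, and the alternative is $\beta\in\sqrt\lambda\,\Theta$. Let $\lambda_*(t)$ be the infimum of the $\lambda$ for which some test of level $e^{-t}$ has power at least $1/2$ throughout the alternative.

For a prior $\pi$ on $\Theta$, let $P_{\lambda,\pi}$ be the law of $\sqrt\lambda\,\theta+\xi$ with $\theta\sim\pi$, and let $P_0=N(0,I_d)$. The smallest second moment of the likelihood ratio $dP_{\lambda,\pi}/dP_0$ is
$$
V(\lambda)=\min_\pi\iint e^{\lambda\langle\theta,\theta'\rangle}\,d\pi(\theta)\,d\pi(\theta'). \tag{7}
$$
Let $\lambda(t)$ be the unique solution of $\log V(\lambda)=t$.

**Theorem 1.** *The following hold for every such $\Theta$.*

*(a) For every $\lambda>0$, the Kullback–Leibler divergence satisfies*
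$$
\log V(\lambda/2)\ \le\ \inf_\pi\mathrm{KL}(P_{\lambda,\pi}\,\|\,P_0)\ \le\ \log V(\lambda).
$$

*(b) For every $t\ge8$,*
$$
\Big(1-\frac{\log4}t\Big)\lambda(t)\ \le\ \lambda_*(t)\ \le\ 2\,b(t,0)^2\,\lambda(t).
$$

*(c) For every $t\ge8$, there is a single test of level $e^{-t}$ whose type II error is at most $e^{-t}$ on $\sqrt\lambda\,\Theta$ for all $\lambda\ge38\lambda(t)$.*

**Remark 1.** The right inequality in (a) and the left inequality in (b) are classical. The converses are the new part. The bounds in (b) have ratio $2+O(t^{-1/2})$, uniformly in $d$ and $\Theta$.

The constant 2 cannot be improved. If $\Theta$ is a single unit vector, the left inequality in (a) is an equality. In that case $\lambda(t)=t$ and $\lambda_*(t)=\{\Phi^{-1}(1-e^{-t})\}^2\sim2t$.

**Remark 2.** For noise with a known positive definite covariance $\Sigma$, apply the theorem to $\Sigma^{-1/2}\Theta$. For a Gaussian linear model with unit variance and any design $X$, apply it to $X\Theta$, provided that $0\notin X\Theta$.

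We now return to the hierarchy of Section 2.

**Theorem 2.** *For every depth $D$, all $G_\ell$ and $s_\ell$, and every $t\ge8$,*
$$
\Big(1-\frac{\log4}t\Big)u(t)\ \le\ a_*^2(t)\ \le\ 2\,b(t,0)^2\,u(t),
$$
$$
\Big(1-\frac{\log4}t\Big)n\,u(t)\ \le\ \rho_*^2(t)\ \le\ 4\,b(t,0)^2\,n\,u(t).
$$
*The algorithm of Section 3 attains both upper bounds. If $a^2\ge38u(t)$, its version for $\mathcal M(a)$ has both error probabilities at most $e^{-t}$.*

Thus the squared minimax separation rate is $n\,u(t)$, with constants that do not depend on the depth. For $D=1$ and fixed $t$, Proposition 1(c) recovers the rate of [9].

### 4.2. Pathway selection

Consider $K$ pathways on disjoint blocks of coordinates. They may differ in size and internal structure. Pathway $k$ has its own compact set $\Theta_k$ of nonzero alternatives, with function $V_k$ defined by (7).

Let $\mathcal C(\lambda)$ be the set of $\beta$ whose $k$th block, for every $k$, is either zero or an element of $\bigcup_{\lambda'\ge\lambda}\sqrt{\lambda'}\,\Theta_k$. As in [17], the target is the set $\mathcal P$ of pathways with a nonzero block. Put
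$$
\Gamma(\lambda)=\sum_{k=1}^K\frac1{V_k(\lambda)-1}.
$$

**Theorem 3.** *(a) Every selector $\hat{\mathcal P}$ satisfies*
$$
\sup_{\beta\in\mathcal C(\lambda)}\Pr\nolimits_\beta(\hat{\mathcal P}\ne\mathcal P)\ \ge\ \frac12-\frac1{4\sqrt{\Gamma(\lambda)}}.
$$
*This remains true if at most one pathway is important.*

*(b) If $\Gamma(\lambda)\le e^{-8}$, there is a selector whose error probability is at most $\Gamma(\lambda)$ throughout $\mathcal C(38\lambda)$.*

*(c) For $c\ge1$, $\Gamma(c\lambda)\le\Gamma(\lambda)/c$.*

Hence the root of $\Gamma(\lambda)=1$ is the threshold for pathway selection. The constants depend only on the required error probability in $(0,1/2)$.

### 4.3. Gene selection

Now let all $K$ pathways have the tree of Section 2, and fix $1\le s_0\le K$. A node is *important* if some leaf in its subtree has a nonzero effect. To compare the levels on one parameter class, let $\mathcal H(a)$ consist of the $\beta$ satisfying the following conditions.

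(C2) At most $s_0$ pathways are important.

(C3) Every important node at level $\ell-1$ has at least $s_\ell$ important children, for $1\le\ell\le D$.

(C4) Every nonzero effect has absolute value at least $a$.

Let $u_\ell(t)$ be the output of (2) for the subtree below a node at level $\ell$. Define
$$
\bar u_0=u_0\{\log(eK)\},\qquad
\bar u_\ell=\max\big[\bar u_0,\ u_\ell\{\log(es_0N_\ell)\}\big]\quad(1\le\ell\le D).
$$

**Theorem 4.** *Fix $0\le\ell\le D$, and consider exact recovery of the important nodes at level $\ell$.*

*(a) Let $\kappa\ge8$ and $a^2\ge38\kappa\,\bar u_\ell$. A polynomial-time selector, which uses $s_0,\dots,s_D$, has error probability at most $2e^{-\kappa}$ throughout $\mathcal H(a)$.*

*(b) Suppose that $\ell=0$ or $s_\ell\le G_\ell/2$. If $0<a^2\le\bar u_\ell/3$, every selector has worst-case error probability at least $1/4$ on $\mathcal H(a)$.*

The hierarchy of [17] has $D=2$. Suppose that a pathway has $G$ genes, of which at least $s$ matter when the pathway does. Suppose also that an important gene acts in at least $r$ of $M$ studies.

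**Corollary 1.** *Let $h(x)=x+\sqrt x$. The thresholds for $a^2$ are as follows.*

| Target | Restriction | Threshold |
|---|---|---|
| Pathways | none | $\bar u_0\asymp h\big(\Lambda_{M,r}[\Lambda_{G,s}\{\log(eK)\}]\big)$ |
| Genes | $s\le G/2$ | $\bar u_1\asymp\bar u_0+h\big(\Lambda_{M,r}\{\log(es_0G)\}\big)$ |
| Gene–study pairs | $r\le M/2$ | $\bar u_2\asymp\bar u_0+\log(es_0GM)$ |

The last row is the task that [17] calls gene selection in every study.

**Remark 3.** There are $N_D$ possible vectors $(s_1,\dots,s_D)$. If the vector is unknown, run the test for each of them with $t+\log N_D$ in place of $t$, and reject if any test rejects. By Proposition 1(b), this costs only a constant factor for pathway selection when $N_D$ is bounded by a fixed power of $K$.

## 5. Pathway overlap

The quantity (7) obeys an exact composition rule, which needs no symmetry. Let $\Theta_1,\dots,\Theta_J$ be compact sets of nonzero alternatives on disjoint blocks, with functions $V_1,\dots,V_J$. Let $\mathcal I$ be any nonempty family of nonempty subsets of $\{1,\dots,J\}$. Let $\Theta$ consist of the vectors that, for some $I\in\mathcal I$, have block $j$ in $\Theta_j$ for $j\in I$ and vanish elsewhere.

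**Proposition 2.** *For this $\Theta$,*
$$
V(\lambda)=\min_q\sum_{I,I'\in\mathcal I}q_Iq_{I'}\prod_{j\in I\cap I'}V_j(\lambda), \tag{8}
$$
*where $q$ ranges over probability vectors on $\mathcal I$.*

Applied node by node, (8) extends the recursion to irregular trees with arbitrary local sparsity rules. Theorem 1 is then applied only once, at the root. If all children must be important, the values $\log V_j$ add. If exactly one is important, the values $1/(V_j-1)$ add. These rules resemble the series and parallel laws behind capacity criteria on trees [19].

Taking the blocks to be genes gives a result for overlapping pathways.

**Corollary 2.** *Let $I_1,\dots,I_K$ be arbitrary nonempty gene sets. Under the alternative, every gene of one unknown set has effects $\pm a$ in $r$ of the $M$ studies, and all other effects vanish. Then Theorem 1 holds with $\lambda=a^2$ and*
$$
V(a^2)=\min_q\sum_{k,l=1}^Kq_kq_l\exp\big\{|I_k\cap I_l|\,H_{M,r}(\log\cosh a^2)\big\}.
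$$

Thus a convex quadratic program in $K$ variables locates the detection threshold within a factor $2+o(1)$, for any database of pathways. Only the sizes of pairwise intersections matter. With $\Theta_j=\{1\}$, formula (8) does the same for the minimax version of every combinatorial testing problem in [1].

For selection, the proof of Theorem 3(b) does not use disjointness. With probability at least $1-\Gamma(\lambda)$, its selector keeps every pathway whose effects meet the stated signal condition and discards every pathway whose effects vanish.

In [17], an overlapping pathway is unambiguously important when it has an important gene that belongs to it alone. If the sets $\Theta_k$ describe these exclusive genes, both bounds of Theorem 3 apply. The shared coordinates are ignored in the upper bound and given zero effects in the lower bound. We do not determine the selection threshold when the signal lies on shared genes.

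## 6. Examples

**Example 1 (no gain from selecting only pathways).** Suppose that $s\le\min(G^{1/2-\epsilon},G/2)$ and $s_0\le G^C$, for fixed $\epsilon,C>0$. Then
$$
\Lambda_{G,s}\{\log(eK)\}\ge2\epsilon\log G,
$$
which is at least a constant multiple of $\log(es_0G)$. Hence $\bar u_0$ and $\bar u_1$ agree up to a constant depending on $\epsilon$ and $C$. This holds for any number of studies.

**Example 2 (an unbounded gain).** Suppose that $r=M$ and $\sqrt{G\log(eK)}\le s\le G/2$. Then
$$
\bar u_0\asymp\frac1s\sqrt{\frac{G\log(eK)}M},\qquad
\bar u_1\asymp\sqrt{\frac{\log(es_0G)}M}+\frac{\log(es_0G)}M.
$$
Pathway selection needs less signal by a factor of order at least $s/\sqrt{G\log(eK)}$.

**Example 3 (an effect of depth).** Let $G_\ell=4$ and $s_\ell=2$ at every level. With $x_\ell=e^{t_\ell}-1$, recursion (2) becomes $x_{\ell-1}=x_\ell+x_\ell^2/6$. Therefore
$$
\frac1{x_\ell}-\frac1{x_{\ell-1}}=\frac1{6+x_\ell}.
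$$
Starting from $x_0=1$ gives $1+D/7\le1/x_D\le1+D/6$. By Proposition 1 and Theorem 2, for fixed $t\ge8$ and $D\ge1$,
$$
\rho_*^2(t)\asymp 2^D/\sqrt D,
$$
with constants depending only on $t$. For $2^D$ unstructured nonzero effects among $4^D$, the rate is $2^D$. The hierarchy gains a factor $\sqrt D$, which would be invisible to bounds that lose a constant per level.

## 7. Discussion

In the Gaussian model, one recursion describes the signal needed at each level of a regular hierarchy. It shows when the advantage of pathway selection proposed in [17] is intrinsic and how large it is. More generally, Theorem 1 reduces minimax testing of a zero Gaussian mean against a compact alternative to the minimization (7). At small significance levels, no refinement of the optimized second-moment bound, such as truncating the likelihood ratio, can gain more than a factor $2+o(1)$.

Three limitations remain. The test of Theorem 1 need not be efficiently computable for a general $\Theta$. Lemma 1 uses the circular symmetry of complex Gaussian noise, and we have no analogue for binary responses. Finally, the null hypothesis for each pathway is simple, so regression with correlated nuisance pathways is not covered.

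## Appendix. Proofs

We first record two standard facts. Let $P$ be the mixture of the laws $N(\beta,I_d)$ under a prior, and let $\beta,\beta'$ be independent draws from that prior. Then $\mathrm E_0(dP/dP_0)^2=\mathrm E\,e^{\langle\beta,\beta'\rangle}$. By the Cauchy–Schwarz inequality, a test of level $\alpha$ satisfies
$$
(\text{power under }P)^2\le\alpha\,\mathrm E\,e^{\langle\beta,\beta'\rangle}. \tag{A.1}
$$
Also, for a bounded random variable $R$, Jensen's inequality gives
$$
\log\mathrm E\,e^{c\lambda R}\ge c\log\mathrm E\,e^{\lambda R}\qquad(c\ge1). \tag{A.2}
$$

**Proof of Proposition 1.** (a) Consider a node at level $\ell-1$ kept by both patterns. The number of its children kept by both has cumulant generating function $H_{G_\ell,s_\ell}$. Given the preceding levels, these numbers are independent across nodes. Conditioning successively on the levels gives the composition $H$. The second claim restates (2).

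(b) Give the leaves of a uniform pattern independent random signs, set the other coordinates to zero, and call the vector $\theta$. For an independent copy $\theta'$, part (a) gives
$$
\log\mathrm E\,e^{\lambda\langle\theta,\theta'\rangle}=H(\log\cosh\lambda). \tag{A.3}
$$
This function of $\lambda$ is increasing, satisfies (A.2), and has inverse $u$. The claim follows.

(c) Let $\tau=H_{G,s}^{-1}(t)$ and $x=e^\tau-1$. Counting the $j$-subsets of the intersection gives
$$
e^t=\sum_{j=0}^s\binom sj\frac{\binom sj}{\binom Gj}\,x^j.
$$
We have
$$
\Big(\frac s{eG}\Big)^j\le\frac{\binom sj}{\binom Gj}\le\Big(\frac sG\Big)^j,
$$
where the left inequality uses $s!/(s-j)!\ge(s!)^{j/s}\ge(s/e)^j$. Hence
$$
\Big(1+\frac{sx}{eG}\Big)^s\le e^t\le\Big(1+\frac{sx}G\Big)^s.
$$
The right inequality yields $x\ge Gt/s^2$. Also $t\le s\tau$, because the intersection has at most $s$ elements. Together these give $\tau\ge\Lambda_{G,s}(t)/2$.

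The left inequality yields $x\le(eG/s)(e^{t/s}-1)\le(eGt/s^2)e^{t/s}$. Thus
$$
\tau\le t/s+\log(1+eGt/s^2)\le e\,\Lambda_{G,s}(t).
$$
Finally, $\log\cosh u\le\min(u,u^2/2)$ gives $u\ge\max(t_D,\sqrt{2t_D})$. In the other direction,
$$
u=t_D+\log\big(1+\sqrt{1-e^{-2t_D}}\big)\le t_D+\sqrt{2t_D}.\qquad\square
$$

**Proof of Lemma 1.** We omit the subscript $\mu$. Extend $F$ to $\mathbb C^d$ using the bilinear pairing $\langle\eta,w\rangle=\sum_j\eta_jw_j$. By (C1), $F$ is entire and
$$
|F(w)|\le C\exp\{\|w\|^2/(16\epsilon)\} \tag{A.4}
$$
for some $C<\infty$.

Since $0<WT(y)\le F(y)^2$, the function $\log T$ is finite. It is convex by Hölder's inequality. Integrating (3) over $y\sim P_0$ replaces the exponent by
$$
\frac{\|\eta+\eta'\|^2-\|\eta-\eta'\|^2}8=\frac{\langle\eta,\eta'\rangle}2.
$$
Hence $\mathrm E_0T=1$.

Let $\xi'$ be an independent copy of $\xi$, and let $\mathrm i=\sqrt{-1}$. For real $y$,
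$$
|F(y+\mathrm i\xi')|^2=\iint\exp\Big\{\frac{\langle\eta+\eta',y\rangle}2+\mathrm i\,\frac{\langle\eta-\eta',\xi'\rangle}2\Big\}\,d\mu(\eta)\,d\mu(\eta').
$$
Its expectation over $\xi'$ is $WT(y)$. Put $\zeta=\xi+\mathrm i\xi'$. Jensen's inequality gives
$$
\mathrm E_\beta\log T\ge2\,\mathrm E\log|F(\beta+\zeta)|-\log W. \tag{A.5}
$$

For fixed $\zeta$, the function $z\mapsto F(\beta+z\zeta)$ is entire, and its value at $z=0$ is $F(\beta)>0$. The logarithm of its modulus is subharmonic, so
$$
\frac1{2\pi}\int_0^{2\pi}\log|F(\beta+e^{\mathrm i\omega}\zeta)|\,d\omega\ge\log F(\beta).
$$
Take expectations. By (A.4), the positive part of the integrand is integrable, so the integrals may be exchanged. Since $e^{\mathrm i\omega}\zeta$ has the same law as $\zeta$, we obtain
$$
\mathrm E\log|F(\beta+\zeta)|\ge\log F(\beta).
$$
Together with (A.5), this proves (4). $\square$

**Proof of Lemma 2.** The level follows from Markov's inequality.

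Let $\gamma$ be the standard Gaussian measure. Ehrhard's inequality [11] states that, for convex sets $C_1,C_2$ of positive measure and $0<p<1$,
$$
\Phi^{-1}[\gamma\{pC_1+(1-p)C_2\}]\ge p\,\Phi^{-1}\{\gamma(C_1)\}+(1-p)\,\Phi^{-1}\{\gamma(C_2)\}.
$$
For $(a,w)\in\mathbb R^2$, define the finite quantile
$$
Q(a,w)=\min\big\{x:\Pr\{g(a\beta+\xi)\le x\}\ge\Phi(w)\big\}.
$$

We claim that $Q$ is jointly convex. Take two points $(a_j,w_j)$, $j=1,2$, and let $(a,w)$ be their combination with weights $p$ and $1-p$. The sets
$$
C_j=\{x:g(a_j\beta+x)\le Q(a_j,w_j)\}
$$
are convex and have measure at least $\Phi(w_j)$. By Ehrhard's inequality, $pC_1+(1-p)C_2$ has measure at least $\Phi(w)$. On this set, convexity of $g$ gives
$$
g(a\beta+x)\le p\,Q(a_1,w_1)+(1-p)\,Q(a_2,w_2).
$$
This proves the claim.

Let $Z\sim N(0,1)$. Markov's inequality gives $Q(0,w)\le-\log\{1-\Phi(w)\}$. For $w\le0$ this is at most $\log2$. For $w>0$, Jensen's inequality gives
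$$
1-\Phi(w)=\tfrac12e^{-w^2/2}\,\mathrm E\,e^{-w|Z|}\ge\tfrac12e^{-w^2/2-w}.
$$
In both cases,
$$
Q(0,w)\le\tfrac12(|w|+\sqrt2)^2. \tag{A.6}
$$

The variable $Q(1,Z)$ has the law of $g(\beta+\xi)$, so its mean is at least $t$. Write
$$
(1,Z)=\frac1b\,(b,-z)+\frac{b-1}b\Big(0,\frac{bZ+z}{b-1}\Big).
$$
Convexity of $Q$, (A.6) and Minkowski's inequality yield
$$
bt\le Q(b,-z)+\frac{\mathrm E\{|bZ+z|+\sqrt2(b-1)\}^2}{2(b-1)}
\le Q(b,-z)+\frac{\{1+z+(1+\sqrt2)(b-1)\}^2}{2(b-1)}.
$$
Since $b\ge b(t,z)$ and $1+\sqrt2<5/2$, the last expression in braces is less than $(b-1)\sqrt{2t}$. Hence $bt<Q(b,-z)+(b-1)t$, that is, $Q(b,-z)>t$. By the definition of $Q$, this means that $\Pr\{g(b\beta+\xi)\le t\}<\Phi(-z)$. $\square$

**Proof of Theorem 1.** The minimum in (7) is attained, by weak compactness of the priors on $\Theta$. The function $\log V$ is Lipschitz in $\lambda$, because $\Theta$ is bounded.

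For every prior, $\mathrm E\langle\theta,\theta'\rangle^j=\|\mathrm E\,\theta^{\otimes j}\|^2\ge0$. For $j=2$ this is at least $\min_\Theta\|\theta\|^4/d$. Hence $V(\lambda)>1$ for $\lambda>0$, and $V(\lambda)\to\infty$ as $\lambda\to\infty$. By (A.2),
$$
V(c\lambda)\ge V(\lambda)^c\qquad(c\ge1). \tag{A.7}
$$
Thus $V$ is strictly increasing and $\lambda(t)$ is well defined.

Let $\pi$ attain $V(\lambda)$, and fix $\theta\in\Theta$. The objective in (7), evaluated at $(1-p)\pi+p\delta_\theta$, has a nonnegative derivative at $p=0$. This gives
$$
\int e^{\lambda\langle\theta,\theta'\rangle}\,d\pi(\theta')\ge V(\lambda)\qquad(\theta\in\Theta). \tag{A.8}
$$
Let $\mu$ be the law of $\sqrt{2\lambda}\,\theta'$ with $\theta'\sim\pi$. Then $W_\mu=V(\lambda)$, and (A.8) says that $F_\mu(\sqrt{2\lambda}\,\theta)\ge V(\lambda)$. By Lemma 1,
$$
\mathrm E_{\sqrt{2\lambda}\,\theta}\log T_\mu\ge\log V(\lambda)\qquad(\theta\in\Theta). \tag{A.9}
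$$

(a) For every prior $\pi'$, the variational inequality for relative entropy and (A.9) give
$$
\mathrm{KL}(P_{2\lambda,\pi'}\|P_0)\ge\int\log T_\mu\,dP_{2\lambda,\pi'}-\log\mathrm E_0T_\mu\ge\log V(\lambda).
$$
Replacing $\lambda$ by $\lambda/2$ proves the left inequality. The right inequality follows from Jensen's inequality in the form $\mathrm{KL}(P\|P_0)\le\log\mathrm E_0(dP/dP_0)^2$.

(b), (c) If $\lambda<\{1-(\log4)/t\}\lambda(t)$, then (A.7) gives $V(\lambda)<e^t/4$. By (A.1), every test of level $e^{-t}$ has average power below $1/2$ under the minimizing prior. This proves the lower bound in (b).

For the upper bounds, use (A.9) at $\lambda(t)$ and apply Lemma 2 to $g=\log T_\mu$. The resulting test has type II error at most $\Phi(-z)$ on $\sqrt\lambda\,\Theta$ whenever $\lambda\ge2b(t,z)^2\lambda(t)$. Take $z=0$ for (b). Take $z=\sqrt{2t}$ and use (5) for (c). $\square$

**Proof of Theorem 2.** Write $u=u(t)$.

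*Lower bounds.* Let $\theta$ be the random signed pattern in (A.3). The vector $a\theta$ lies in both $\mathcal M(a)$ and $\mathcal E(a\sqrt n)$. If $a^2<\{1-(\log4)/t\}u$, then (A.2) and (A.3) show that the second moment for this prior is less than $e^t/4$. Both lower bounds follow from (A.1).

*Upper bounds.* Let $\eta,\eta'$ be independent with law $\nu$. For the first choice in (6), $\mathrm E\,e^{\eta\eta'/2}=\cosh u$. For the second,
$$
\mathrm E\,e^{\eta\eta'/2}=(1-v^2/4)^{-1/2}=\cosh u.
$$
In both cases Proposition 1(a) gives $W_\mu=e^t$, and (C1) holds.

Let $\beta\in\mathcal M(\sqrt{2u})$, with pattern $S$. For the first choice of $\nu$,
$$
F_\mu(\beta)=\mathrm E\prod_{i\in S'}\cosh\big(\sqrt{u/2}\,\beta_i\big)\ge\mathrm E\,(\cosh u)^{|S\cap S'|}=e^t.
$$

Next let $\beta\in\mathcal E(2\sqrt{nu})$, with pattern $S$. For the second choice of $\nu$,
$$
F_\mu(\beta)=\mathrm E\exp\Big(\frac{\tanh u}4\sum_{i\in S'}\beta_i^2\Big).
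$$
The automorphisms of the rooted tree that preserve $S$ act transitively on $S$ and preserve the law of $S'$. So, given $|S\cap S'|=m$, each $i\in S$ belongs to $S'$ with probability $m/n$. The conditional mean of $\sum_{i\in S'}\beta_i^2$ is therefore at least $4um$. Jensen's inequality and $u\tanh u\ge\log\cosh u$ give
$$
F_\mu(\beta)\ge\exp\{H(u\tanh u)\}\ge e^t.
$$

In both cases Lemma 1 gives $\mathrm E_\beta\log T_\mu\ge t$. Since $\mathcal M(ba)=b\mathcal M(a)$ and $\mathcal E(b\rho)=b\mathcal E(\rho)$, Lemma 2 with $z=0$ proves both upper bounds. Taking $z=\sqrt{2t}$ and using (5) proves the last assertion.

*The algorithm.* For a node, consider the prior of Section 3 on its subtree. Let $A$ be the double integral in (3) for that prior, without the factor $1/W_\mu$. Let $B$ be the single integral obtained by setting $\eta'=0$. At a leaf, direct integration gives Step 2.

At an internal node, the integrand factors over the children. A child contributes $A_c$, $B_c$ or $1$ according to whether it is kept in both draws, in one, or in neither. Averaging over the kept sets gives Step 3. Thus $T_\mu=e^{-t}A_{\rm root}$, and Step 4 rejects exactly when $\log T_\mu>t$. $\square$

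**Proof of Theorem 3.** (a) Choose one pathway, taking $k$ with probability
$$
q_k=\frac1{\Gamma(\lambda)\{V_k(\lambda)-1\}}.
$$
Give it the effect $\sqrt\lambda\,\theta$, with $\theta$ drawn from its minimizing prior. Effects in different blocks are orthogonal. The resulting mixture therefore has $\chi^2$-divergence
$$
\sum_kq_k^2\{V_k(\lambda)-1\}=1/\Gamma(\lambda)
$$
from $P_0$. Its total variation distance from $P_0$ is at most $1/\{2\sqrt{\Gamma(\lambda)}\}$.

The two error probabilities of the test that rejects when $\hat{\mathcal P}\ne\emptyset$ sum to at least one minus this distance. Each is at most the worst-case selection error. This proves (a).

(b) Put $t_k=\log V_k(\lambda)$. The assumption implies $t_k\ge8$. Apply Theorem 1(c) to each pathway with this $t_k$, and select the pathways whose tests reject. The probability of any error is at most $\sum_ke^{-t_k}\le\Gamma(\lambda)$.

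(c) By (A.7), $V_k(c\lambda)-1\ge V_k(\lambda)^c-1\ge c\{V_k(\lambda)-1\}$. $\square$

**Proof of Theorem 4.** (a) By (C3) and (C4), the effects below an important node belong to the class $\mathcal M(a)$ of its subtree.

Test each pathway with $t=\kappa\log(eK)$. If $\ell\ge1$, also test each node at level $\ell$ with $t'=\kappa\log(es_0N_\ell)$. By Proposition 1(b) and Theorem 2, each of these tests errs with probability at most $e^{-t}$ or $e^{-t'}$, respectively.

Select a node if its own test and the test of its pathway both reject. The selection is correct unless a pathway test errs, or a test at level $\ell$ errs inside an important pathway. The probability of this is at most
$$
Ke^{-t}+s_0N_\ell e^{-t'}\le2e^{-\kappa},
$$
where the second term is absent for $\ell=0$.

(b) Suppose that some $\beta^0\in\mathcal H(a)$ vanishes on $J$ disjoint subtrees of the same shape. Suppose also that adding a signed pattern of amplitude $a$ to any one of them keeps the vector in $\mathcal H(a)$ and changes the target set. Let $U$ be the second moment of the uniform signed-pattern prior on one subtree.

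Subtract $\beta^0$ from the data and choose the subtree uniformly. The resulting mixture has $\chi^2$-divergence $(U-1)/J$ from $P_0$. As in Theorem 3(a), the worst-case error is at least $1/4$ whenever $U\le J+1$.

If $\bar u_\ell=\bar u_0$, take $\beta^0=0$ and the $J=K$ pathways. By (A.2) and (A.3), $U\le(eK)^{1/3}\le J+1$.

Otherwise $\ell\ge1$ and $\bar u_\ell=u_\ell\{\log(es_0N_\ell)\}$. In $s_0$ pathways, choose exactly $s_\ell$ children of every node at level $\ell-1$. Let $\beta^0$ equal $a$ on all leaves in the subtrees of these children, and zero elsewhere. The unchosen children give
$$
J=s_0N_{\ell-1}(G_\ell-s_\ell)\ge s_0N_\ell/2
$$
subtrees with the required property. By (A.2) and (A.3),
$$
U\le(es_0N_\ell)^{1/3}\le(2eJ)^{1/3}\le J+1.\qquad\square
$$

**Proof of Corollary 1.** Apply Proposition 1(c) at each of the at most two levels. The functions $\Lambda_{M,r}$ and $h$ are increasing, concave and zero at the origin. Changing their arguments by a constant factor therefore changes their values by at most that factor. $\square$

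**Proof of Proposition 2.** Write $R$ for the right side of (8), and let $q$ attain it. Draw $I$ from $q$. Then draw the blocks $j\in I$ independently from their minimizing priors $\pi_j$. The resulting prior $\pi$ has objective value $R$ in (7).

Let $\theta\in\Theta$ have nonzero blocks $I$. By (A.8) in each block and first-order optimality of $q$,
$$
\int e^{\lambda\langle\theta,\theta'\rangle}d\pi(\theta')
=\sum_{I'}q_{I'}\prod_{j\in I\cap I'}\int e^{\lambda\langle\theta_j,\theta_j'\rangle}d\pi_j(\theta_j')
\ge\sum_{I'}q_{I'}\prod_{j\in I\cap I'}V_j(\lambda)\ge R.
$$
Let $\pi'$ be any prior on $\Theta$. Let $L$ and $L'$ be the likelihood ratios of $P_{\lambda,\pi}$ and $P_{\lambda,\pi'}$ with respect to $P_0$. Integrating the display against $\pi'$ gives $\mathrm E_0LL'\ge R$. Since $\mathrm E_0L^2=R$, the Cauchy–Schwarz inequality gives $\mathrm E_0(L')^2\ge R$. Hence $V(\lambda)=R$. $\square$

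**Proof of Corollary 2.** For one gene, let $\Theta_j$ be the set of vectors in $\{0,\pm1\}^M$ with $r$ nonzero entries, and let $\pi_j$ be uniform on it. For every $\theta\in\Theta_j$,
$$
\int e^{\lambda\langle\theta,\theta'\rangle}d\pi_j(\theta')=\exp\{H_{M,r}(\log\cosh\lambda)\}.
$$
The Cauchy–Schwarz argument in the preceding proof shows that this value is $V_j(\lambda)$. Substitute it into (8). The matrix of the quadratic form is a Gram matrix of likelihood ratios, so the program is convex. $\square$

## References

[1] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi, On combinatorial testing problems, Ann. Statist. 38 (2010) 3063–3092.

[2] E. Arias-Castro, E.J. Candès, H. Helgason, O. Zeitouni, Searching for a trail of evidence in a maze, Ann. Statist. 36 (2008) 1726–1757.

[3] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, IEEE Trans. Inform. Theory 64 (2018) 4872–4894.

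[4] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, Bernoulli 8 (2002) 577–606.

[5] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Comm. Pure Appl. Math. 14 (1961) 187–214.

[6] M. Bogomolov, C.B. Peterson, Y. Benjamini, C. Sabatti, Testing hypotheses on a tree: new error rates and controlling strategies, arXiv:1705.07529.

[7] C. Butucea, E. Mammen, M. Ndaoud, A.B. Tsybakov, Variable selection, monotone likelihood ratio and group sparsity, Ann. Statist. 51 (2023) 312–333.

[8] T.T. Cai, A.R. Zhang, Y. Zhou, Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference, IEEE Trans. Inform. Theory 68 (2022) 5975–6002.

[9] O. Collier, L. Comminges, A.B. Tsybakov, Minimax estimation of linear and quadratic functionals on sparsity classes, Ann. Statist. 45 (2017) 923–958.

[10] D. Donoho, J. Jin, Higher criticism for detecting sparse heterogeneous mixtures, Ann. Statist. 32 (2004) 962–994.

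[11] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. 53 (1983) 281–301.

[12] P. Grünwald, R. de Heide, W. Koolen, Safe testing, J. R. Stat. Soc. Ser. B 86 (2024) 1091–1128.

[13] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[14] S. Janson, On hypercontractivity for multipliers on orthogonal polynomials, Ark. Mat. 21 (1983) 97–110.

[15] J.-P. Kahane, Sur le chaos multiplicatif, Ann. Sci. Math. Québec 9 (1985) 105–150.

[16] S. Kotekal, C. Gao, Minimax signal detection in sparse additive models, IEEE Trans. Inform. Theory 70 (2024).

[17] Q. Li, M. Yu, S. Wang, A statistical framework for pathway and gene identification from integrative analysis, J. Multivariate Anal. 156 (2017) 1–17.

[18] H. Liu, C. Gao, R.J. Samworth, Minimax rates in sparse, high-dimensional change point detection, Ann. Statist. 49 (2021) 1081–1112.

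[19] R. Lyons, Random walks, capacity and percolation on trees, Ann. Probab. 20 (1992) 2043–2088.

[20] G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, Ann. Probab. 46 (2018) 1441–1454.

[21] A. Singh, R.D. Nowak, R. Calderbank, Detecting weak but hierarchically-structured patterns in networks, arXiv:1003.0205.
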